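# Stagewise mixture approximation without a prescribed comparison mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a target distribution with a density, let $\Phi$ be any family of densities, and fix a skewing parameter. We show that a single sequence of mixtures from $\Phi$, grown one component at a time with adaptive weights, satisfies a skewed K-divergence inequality against every mixture over $\Phi$ that is positive $P$-almost surely. The earlier inequality used a separate greedy sequence for each comparison mixture and had order $c^2/k$ for a complexity constant $c$. Up to an absolute factor, we replace $c^2/k$ by a quantity that is never larger, is $o(1/k)$ when $c$ is finite, and tends to zero even when $c$ is infinite. If $P$ is a Gaussian location mixture on $\mathbb R^d$ whose mixing distribution has a moment of order above $2d$, the Hellinger error is $O(1/k)$. For sequences of this form, neither that exponent nor the threshold $2d$ can be improved in general. The result is an existence theorem; the original greedy rule does not satisfy it.

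## 1 Introduction

Jones [1992] and Barron [1993] showed that a point in the convex hull of a bounded subset of a Hilbert space can be approximated, one term at a time, with squared error of order $1/k$. Li [1999] and Li and Barron [2000] carried this over to mixture densities and I-divergence. Their sequence is built from the target alone and competes with every continuous mixture at once, but the family must have bounded density ratios. The lifted version of Chong, Nguyen and Nguyen [2024] also has rate $1/k$ and assumes bounded components.

The note [S] removes such conditions by passing to skewed K-divergence. Its greedy objective, however, contains the comparison mixture, so each comparison requires its own sequence. The rate remains $1/k$, and the bound is void when a second moment of the density ratio is infinite.

This paper addresses all three points. For a target with a density, one sequence serves every comparison mixture for which the inequality is defined. No second moment is needed, and the rate can be as fast as $1/k^2$. The sequence has the same one-component updates as in [S], but the components and weights are chosen differently.

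Rates beyond $1/k$ are known in related problems. Makovoz [1996] and Ma, Wu and Yang [2024] choose a new approximant for each $k$, and Siegel and Xu [2022] refit signed coefficients at every step. Kernel herding needs no refitting, but its classical fast rate rests on an interior condition that fails for the usual infinite-dimensional kernels [Bach, Lacoste-Julien and Obozinski, 2012]. Closest to our rates are Carrell et al. [2025] and Hayakawa [2026], who also split the error into a low-rank part and a remainder. They treat a Hilbert norm, a bounded kernel and one given measure. To our knowledge, none of these results gives the simultaneous inequality below.

The proof borrows several ideas. Comparing densities through a bounded antisymmetric substitute for the log-ratio goes back to Huber [1965] and Baraud, Birgé and Sart [2017]. From voting theory we take maximal lotteries [Fishburn, 1984] and the extraction of a small committee from a lottery [Jiang, Munagala and Wang, 2020; Charikar et al., 2025]. Components are ordered by an event-chain process of the type in Fearnhead et al. [2018] and Michel, Durmus and Sénécal [2020]. Confining a walk by a stationary density of small Fisher information is due to Smirnov and Vershynin [2026]. We also use the forward–backward martingale device of Lyons and Zheng [1988].

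All proofs are collected in the last section.

## 2 Approximation by stagewise mixtures

Let $\Phi=\{\phi_\gamma:\gamma\in\Gamma\}$ be a family of probability densities with respect to a $\sigma$-finite measure on $\mathcal X$, and let $X\sim P$. Call a probability measure $Q$ on $\Gamma$ *admissible* if $(\gamma,x)\mapsto\phi_\gamma(x)$ is product-measurable and $\bar\phi_Q:=\int\phi_\gamma\,dQ(\gamma)$ is positive and finite $P$-almost surely. The distribution with density $\bar\phi_Q$ is $\bar\Phi_Q$. Put
$$r(x,\gamma):=\frac{\phi_\gamma(x)}{\bar\phi_Q(x)},\qquad c_Q^2(P):=E_{P\otimes Q}\,r^2 .$$

A sequence of mixtures $P_k$ with densities $p_k$ is *stagewise* if $p_1\in\Phi$ and
$$p_k=(1-\alpha_k)p_{k-1}+\alpha_k\phi_{\gamma_k},\qquad \alpha_k\in[0,1].$$
For $\lambda\in(0,1)$ define
$$L_Q(p):=E_P\log\frac{\bar\phi_Q}{(1-\lambda)p+\lambda\bar\phi_Q}.$$
When $P=\bar\Phi_Q$ this is the skewed K-divergence, and $\lambda=1/2$ gives the ordinary K-divergence $D_K$.

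Theorem 2.1 of [S] fixes $Q$ and chooses each component to minimize $L_Q$. With Barron's weights $\alpha_k=2/(k+1)$ or with optimal weights, it gives
$$L_Q(p_k)\le \log(3\sqrt e/\lambda)\,c_Q^2(P)/k. \tag{1}$$
Equal weights incur an extra factor of order $\log k$.

Our replacement for $c_Q^2(P)/k$ is
$$\Delta_k(Q):=\inf\left\{\frac{E_P|u|^2\,(E_Q|v|)^2}{k^2}+E_{P\otimes Q}\min\Big(\frac{R^2}{k},|R|\Big)\right\}.$$
The infimum is over all decompositions $r(x,\gamma)=\langle u(x),v(\gamma)\rangle+R(x,\gamma)$ in which $u\in L^2(P)$ and $v\in L^1(Q)$ take values in a Euclidean space of any finite dimension. Clearly $\Delta_k$ is nonincreasing in $k$ and $k^2\Delta_k$ is nondecreasing. Moreover,
$$\frac1{4k^2}\le\Delta_k(Q)\le\min\Big(1,\frac{c_Q^2(P)}k\Big). \tag{2}$$
For the upper bound take $u=0$. For the lower bound, $Er=1$ forces $E_P|u|\,E_Q|v|\ge\frac12$ or $E|R|\ge\frac12$, and $\min(R^2,|R|)\ge|R|-\frac14$.

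**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $P$ be any probability measure, let $\lambda\in(0,1)$, and let $\mathcal Q$ be a nonempty class of admissible measures with*
$$\lim_{M\to\infty}\ \sup_{Q\in\mathcal Q}P(\bar\phi_Q>M)=0. \tag{3}$$
*Then there is one stagewise sequence such that*
$$L_Q(p_k)\le C\log(1/\lambda)\,\Delta_k(Q)\qquad\text{for all }Q\in\mathcal Q\text{ and all }k\ge1 .$$

A single $Q$ always satisfies (3). By (2), the theorem therefore gives the approximation guarantee (1) up to an absolute factor.

If $P$ has a density $p$, then $\mathcal Q$ may consist of *all* admissible measures, because $P(\bar\phi_Q>M)\le P(p>\sqrt M)+M^{-1/2}$. The sequence then depends only on $P$, $\Phi$ and $\lambda$. The same holds for any $P$ if $\Phi$ has a finite measurable envelope. Some condition is needed: if $P=\delta_x$ and $\sup_\gamma\phi_\gamma(x)=\infty$, single components beat any fixed mixture by nearly $\log(1/\lambda)$.

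The new bound is asymptotically smaller than (1) in every instance.

**Corollary 2.2.** *For every admissible $Q$, $\Delta_k(Q)\to0$. If $c_Q(P)<\infty$ and $s_1\ge s_2\ge\cdots$ are the singular values of the kernel $r\in L^2(P\otimes Q)$, then*
$$\Delta_k(Q)\le\inf_{m\ge0}\Big\{\frac1{k^2}\Big(\sum_{j\le m}s_j\Big)^2+\frac1k\sum_{j>m}s_j^2\Big\}=o(1/k).$$

Since one sequence serves every $Q$, we can take an infimum, as Li and Barron do. Write $D$ for I-divergence and $d_H^2=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance.

**Corollary 2.3.** *Suppose that $P$ has a density and that an admissible measure exists. The sequence given by Theorem 2.1 for $\lambda=1/2$ and the class of all admissible measures satisfies, with an absolute constant $C'$,*
$$d_H^2(P,P_k)\le C'\inf_Q\big\{D(P\|\bar\Phi_Q)+\Delta_k(Q)\big\}\qquad\text{for all }k.$$

For Gaussian location mixtures, $\Delta_k$ has an explicit bound.

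**Corollary 2.4.** *Let $\phi_\gamma$ be the $N(\gamma,\sigma^2I_d)$ density, with $\sigma$ fixed, and let $P=\bar\Phi_Q$. Let $q_i$ be the $Q$-masses of the cubes in a grid of side $\sigma$, and put $A_\sigma:=\sum_iq_i^{1/3}$. Then $\Delta_k(Q)\le17^dA_\sigma^3/k^2$. If $Q$ has a finite moment of some order $s>2d$, then $A_\sigma<\infty$, and the sequence of Corollary 2.3 has*
$$D_K(P\|P_k)=O(k^{-2}),\qquad d_H(P,P_k)=O(k^{-1}).$$
*Furthermore, $A_\sigma^3\le C_{d,s}\,\sigma^{-2d}E_Q(1+|\gamma|)^s$ for $\sigma\le1$.*

This covers cases in which (1) says nothing. Take $d=1$ and give the points $2^i$, $i\ge1$, masses $q_i\propto16^{-i}$. The third moment is finite. But $c_Q^2(P)=\sum_i\int q_i\phi_{2^i}^2/\bar\phi_Q$ is infinite, since its terms tend to one.

The note [S] ends by seeking Kolmogorov error of order $1/\sqrt k$ as $\sigma$ decreases with $k$. Let $P$ on $\mathbb R$ have a density bounded by $p_{\max}$ and a moment of order above $2$. Apply Corollary 2.4 to the target $\bar\Phi_P$, whose Kolmogorov distance from $P$ is at most $p_{\max}\sigma$. For $\sigma\le1$ this gives
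$$d_K(P,P_k)\le p_{\max}\sigma+\frac{C_P}{\sigma k}.$$
At a given horizon $k$, the choice $\sigma=k^{-1/2}$ attains the desired order.

The next result gives limits on these rates. It also shows that neither natural maximizing rule could be used in Theorem 2.1.

**Proposition 2.5.** *Take $\lambda=1/2$.*

*(a) If $\bar\phi_Q$ is neither a countable mixture from $\Phi$ nor in the $L^1$ closure of $\Phi$, then every stagewise sequence has $\sum_kd_H(\bar\Phi_Q,P_k)=\infty$. This applies to every Gaussian location mixture with non-discrete $Q$.*

*(b) In the Gaussian location family, for each $0<s<2d$ there is a $Q$ with finite $s$-th moment such that $k\,d_H(\bar\Phi_Q,P_k)\to\infty$ for any $k$-component mixtures $P_k$.*

*(c) For each $k$ there is an example with $P=\bar\Phi_Q$ and $\Delta_k(Q)\le4/k^2$ in which the greedy rule of [S] has $L_Q(p_k)\ge1/(128k)$, with Barron's, equal or optimal weights.*

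*(d) There are examples, indexed by $k$, with $c_Q^2(P)\le4$ in which the $k$-component mixture maximizing $E_P\log p$ has $L_Q\to\log2$.*

Theorem 2.1 rests on three lemmas. The first removes the dependence on $Q$: the average of two well-chosen candidates does as well as any candidate. Write $[z]_a^b:=\max(a,\min(z,b))$.

**Lemma 2.6.** *Let $\mathcal F$ be a nonempty indexed family of measurable functions, each positive and finite $P$-almost surely, with $\sup_{f}P(f>M)\to0$ as $M\to\infty$. Let $\operatorname{pen}:\mathcal F\to\mathbb R$ be bounded, let $B\ge1$, and let $\varepsilon>0$. There are $f_1,f_2\in\mathcal F$ such that, for every $f\in\mathcal F$,*
$$E_P\Big[\log\frac{2f}{f_1+f_2}\Big]_{-5B}^{B}\le\operatorname{pen}(f)-\frac{\operatorname{pen}(f_1)+\operatorname{pen}(f_2)}2+\varepsilon .$$

The second lemma inserts a chosen mixture one component at a time. Its error is proportional to the weight inserted so far, which lets the negative penalty above absorb it. Let $h(y):=y^2$ for $|y|\le1$ and $h(y):=2|y|-1$ otherwise.

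**Lemma 2.7.** *There is an absolute constant $C_1$ with the following property. Let $Q$ be admissible, let $n$ be a power of $2$, and let $\chi$ be a bounded measurable function on $\mathcal X$. There are $N\le C_1n$ labels $\gamma_i$ and weights $w_i>0$ such that*
$$t_j:=\sum_{i\le j}w_i,\qquad S_j:=\sum_{i\le j}w_i\big(r(\cdot,\gamma_i)-1\big)$$
*satisfy:*

- *$8\le t_N\le C_1$ and $E_PS_N\ge0$;*
- *$E_P\,\chi S_j\ge0$ for $j<N$;*
- *$E_P\,h(S_j)\le C_1\big(t_j\Delta_n(Q)+n^{-2}\big)$ for $j\le N$.*

The third lemma supplies the labels and weights.

**Lemma 2.8.** *Let $v:\Gamma\to\mathbb R^d$ be $Q$-integrable with mean zero, and let $\rho>0$. There is a random step function $(\gamma_s)_{0\le s\le1}$, which almost surely avoids any given $Q$-null set, such that:*

*(a) $\gamma_s\sim Q$ for every $s$;*

*(b) almost surely, $\big|\int_0^tv(\gamma_s)\,ds\big|_\infty\le2$ for all $t\le1$;*

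*(c) the expected number of jumps is at most $\rho+\frac\pi2E_Q|v|$;*

*(d) $E\sup_{t\le1}\big(\int_0^tb(\gamma_s)\,ds\big)^2\le25E_Qb^2/\rho$ for every mean-zero $b\in L^2(Q)$.*

We make no claim of computational efficiency, since Lemma 2.6 uses a minimax argument over the whole class. The absolute constants are large, and the new bound is not claimed for Barron's weights or equal weights.

## Proofs

### Proof of Theorem 2.1

Put
$$T:=\frac{2\log(1/\lambda)}{1-\lambda}\ge2,\qquad\psi(z):=[z]_{-15T}^{3T},\qquad\kappa(\xi):=1+[\log\xi]_{-T}^{16T},$$
with the convention $a/0=\infty$ for $a>0$. The integrand of $L_Q(p)$ is at most $\log(1/\lambda)$, and by concavity it is at most $(1-\lambda)\log(\bar\phi_Q/p)$. It therefore suffices to bound
$$E_P\min\big(\log(\bar\phi_Q/p_k),\,T\big) \tag{4}$$
by an absolute multiple of $T\Delta_k(Q)$.

**Step 1: three pointwise inequalities.** First, for real $z$ and $y\ge-1$,
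$$\min\big(z-\log(1+y),\,2T+1\big)\le\psi(z)-y+72T\,h(y). \tag{5}$$
If $y<-\frac12$, the right side is at least $3T$. If $z>3T$, it is at least $3T-\frac14$. In the remaining case, $\psi(z)\ge z$ and $y-\log(1+y)\le h(y)$.

Second, if $a>0$ and $p=\sum_jw_jg_j$ is a convex combination of nonnegative numbers, then
$$\min\Big(\log\frac ap,\,2T\Big)\le\sum_jw_j\min\Big(\log\frac a{g_j},\,2T+1\Big). \tag{6}$$
This is clear if $p=0$. Otherwise the left side is at most $\min(\log(a/g_j),2T+1)+g_j/p-1$ for each $j$, and we average over $j$.

Third, let $a,q>0$, $f,t\ge0$ and $S\ge-t$, and put $p:=(f+(t+S)q)/(1+t)$. Then
$$(1+t)\min\Big(\log\frac ap,T\Big)\le\min\Big(\log\frac af,2T\Big)+t\,\psi\Big(\log\frac aq\Big)-\kappa\Big(\frac qf\Big)S+600(1+t)T\,h(S). \tag{7}$$

If $p=0$, then $f=0$ and $S=-t$, so the right side is at least $2T+tT$. Suppose $p>0$, and set $s:=t+S$, $\eta:=f/p$ and $\xi:=q/p$. Then $\eta+s\xi=1+t$. Define
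$$I:=\eta-1-\max(\log\eta,-T)\ge0,\qquad J:=\xi-\kappa(\xi)\ge(\sqrt\xi-1)^2 .$$
The last bound follows from $\max(\log\xi,-2)\le2(\sqrt\xi-1)$. Checking separately the cases in which an upper truncation is active gives
$$\begin{aligned}
\min(\log(a/p),T)&\le\min(\log(a/f),2T)+\eta-1-I,\\
\min(\log(a/p),T)&\le\psi(\log(a/q))+\kappa(\xi)-1 .
\end{aligned}$$
Add the first line to $t$ times the second. Since
$$\eta-1-I+t(\kappa(\xi)-1)=-I-sJ-\kappa(\xi)S,$$
it remains to show that $\zeta:=|\kappa(\xi/\eta)-\kappa(\xi)|$ satisfies $|S|\zeta\le I+sJ+600(1+t)Th(S)$.

If $|S|>1/34$, then $|S|\zeta\le17T|S|\le578Th(S)$. Otherwise, use $\eta-1=-S-s(\xi-1)$ and $|\xi-1|\le J+2\sqrt J$ to get
$$\zeta\le\min(|\log\eta|,17T)\le17(I+|\eta-1|)\le17\big(I+|S|+sJ+2s\sqrt J\big).$$
Because $34|S|\sqrt J\le J/2+578S^2$, this yields $|S|\zeta\le I+sJ+(17+578s)S^2$. Here $s\le1+t$, so (7) follows.

**Step 2: the construction.** Put $K:=4800C_1(C_1+4)$, and start from any $p_1=f_0\in\Phi$. The sequence is built in blocks $i=0,1,\dots$. Let $f_i$ be the mixture at the start of block $i$, and let $n:=2^i$.

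Apply Lemma 2.6 to $\{\bar\phi_Q:Q\in\mathcal Q\}$ with $B=3T$, penalty $KT\Delta_n(Q)$ and $\varepsilon=T/(4n^2)$. It selects two measures $Q_1,Q_2$. Let $Q^*$ put $Q_1/2$ and $Q_2/2$ on two disjoint copies of $\Gamma$. Its mixture density is $q:=(\bar\phi_{Q_1}+\bar\phi_{Q_2})/2$. We claim that
$$\Delta^*:=\Delta_n(Q^*)\le4\big(\Delta_n(Q_1)+\Delta_n(Q_2)\big).$$
To see this, take decompositions $(u_l,v_l,R_l)$ for $Q_l$, scaled so that $E_{Q_l}|v_l|=1$. (If $v_l=0$ almost surely, use $u_l=0$ and $v_l=1$.) Multiply $u_l$ and $R_l$ by $\bar\phi_{Q_l}/q\le2$ and stack the two vectors $u_l$. Use $(v_1,0)$ on the first copy of $\Gamma$ and $(0,v_2)$ on the second. This is a decomposition for $Q^*$ with the claimed cost.

By (2), $\varepsilon\le T\Delta_n(Q)$. Hence, for all $Q\in\mathcal Q$,
$$E_P\,\psi\big(\log(\bar\phi_Q/q)\big)\le(K+1)T\Delta_n(Q)-KT\Delta^*/8. \tag{8}$$

Now apply Lemma 2.7 to $Q^*$ and $n$, with $\chi:=\kappa(q/f_i)$. Append its components in order, producing the mixtures
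$$\frac{f_i+\sum_{l\le j}w_l\phi_{\gamma_l}}{1+t_j}=\frac{f_i+(t_j+S_j)q}{1+t_j},\qquad j=1,\dots,N. \tag{9}$$
These are stagewise updates. The last is $f_{i+1}:=(f_i+t_Ng_i)/(1+t_N)$, where $g_i:=q(1+S_N/t_N)$.

**Step 3: the ends of blocks.** Fix $Q\in\mathcal Q$ and write $a:=\bar\phi_Q$. By Lemma 2.7 and (2), the function $y:=S_N/t_N$ has $E_Py\ge0$ and $E_Ph(y)\le C_1(C_1+4)\Delta^*$. So (5), (8) and the choice of $K$ give
$$E_P\min\big(\log(a/g_i),2T+1\big)\le(K+1)T\Delta_{2^i}(Q).$$
The corresponding quantity for $f_0$ is at most $3T\le12T\Delta_1(Q)$.

The mixture $f_i$ is a convex combination of $f_0,g_0,\dots,g_{i-1}$. Since $t_N\ge8$ in every block, the weight of $f_0$ is at most $9^{-i}$, and that of $g_j$ is at most $9^{-(i-1-j)}$. Also $\Delta_{2^j}\le4^{i-j}\Delta_{2^i}$. Applying (6) and summing a geometric series gives, with $C_2$ absolute,
$$E_P\min\big(\log(a/f_i),2T\big)\le C_2T\Delta_{2^i}(Q). \tag{10}$$

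**Step 4: inside a block.** Let $p$ be the mixture (9) for some $j<N$. Take expectations in (7) with $f=f_i$, $t=t_j$ and $S=S_j$. The term linear in $S_j$ has nonpositive expectation, by the choice of $\chi$. Using (8), (10) and Lemma 2.7,
$$\begin{aligned}
(1+t_j)E_P\min(\log(a/p),T)\le{}&\big(C_2+(K+1)t_j\big)T\Delta_n(Q)-Kt_jT\Delta^*/8\\
&+600C_1(1+C_1)T\big(t_j\Delta^*+n^{-2}\big).
\end{aligned}$$
The terms containing $\Delta^*$ have nonpositive sum, and $n^{-2}\le4\Delta_n(Q)$.

Together with (10), this bounds (4) by an absolute multiple of $T\Delta_n(Q)$ throughout block $i$, including its endpoints. Every index $k$ in that block is at most $1+2C_1n\le3C_1n$. The two monotonicity properties of $\Delta$ give $\Delta_n(Q)\le9C_1^2\Delta_k(Q)$, which completes the proof. ∎

### Proof of Corollary 2.2

We have $\Delta_k\le E\min(r^2/k,r)$, which tends to zero by dominated convergence.

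If $r\in L^2(P\otimes Q)$, take its Schmidt expansion $r=\sum_js_jf_j(x)e_j(\gamma)$. Set $u_j=\sqrt{s_j}f_j$ and $v_j=\sqrt{s_j}e_j$ for $j\le m$. Then $E_P|u|^2=E_Q|v|^2=\sum_{j\le m}s_j$ and $ER^2=\sum_{j>m}s_j^2$, which proves the bound. For the $o(1/k)$ statement, multiply by $k$, let $k\to\infty$, and then let $m\to\infty$. ∎

### Proof of Corollary 2.3

Let $\beta:=D(P\|\bar\Phi_Q)+C\Delta_k(Q)$, which we may assume finite, and let $M:=(P_k+\bar\Phi_Q)/2$. Then $D(P\|M)=D(P\|\bar\Phi_Q)+L_Q(p_k)\le\beta$. Since $d_H^2\le D$, both $M$ and $\bar\Phi_Q$ are within Hellinger distance $\sqrt\beta$ of $P$.

The elementary inequality $|\sqrt p-\sqrt a|\le4|\sqrt{(p+a)/2}-\sqrt a|$ gives $d_H(P_k,\bar\Phi_Q)\le8\sqrt\beta$. Hence $d_H(P,P_k)\le9\sqrt\beta$. ∎

### Proof of Corollary 2.4

For the first claim, rescale so that $\sigma=1$. For each cube $G_i$ with $q_i>0$, let $m_i$ be the conditional mean of $Q$ on $G_i$. Each coordinate has conditional variance at most $1/4$, so Jensen's inequality gives
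$$\bar\phi_Q\ge q_i\exp E_Q[\log\phi_\gamma\mid G_i]\ge q_ie^{-d/8}\phi_{m_i}.$$

Let $H_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. Their generating function shows that $r=\sum_{i,\nu}u_{i\nu}v_{i\nu}$, where
$$u_{i\nu}(x):=q_i^{2/3}2^{-|\nu|/2}\,\frac{\phi_{m_i}(x)H_\nu(x-m_i)}{\bar\phi_Q(x)},\qquad v_{i\nu}(\gamma):=q_i^{-2/3}2^{|\nu|/2}\,\frac{(\gamma-m_i)^\nu}{\sqrt{\nu!}}\mathbf 1_{G_i}(\gamma).$$
The lower bound on $\bar\phi_Q$ gives $E_Pu_{i\nu}^2\le e^{d/8}q_i^{1/3}2^{-|\nu|}$, so $E_P|u|^2\le2^de^{d/8}A_1$. On $G_i$ we have $|v|=q_i^{-2/3}e^{|\gamma-m_i|^2}$, so $E_Q|v|\le e^dA_1$.

If $A_1<\infty$, truncating to finitely many coordinates leaves a remainder with $E|R|\to0$, by Cauchy–Schwarz. Since $2e^{17/8}<17$, the bound on $\Delta_k$ follows.

For general $\sigma$, put $\omega_i:=\inf_{G_i}(1+|\gamma|)$. Hölder's inequality gives
$$A_\sigma^3\le\Big(\sum_iq_i\omega_i^s\Big)\Big(\sum_i\omega_i^{-s/2}\Big)^2 .$$
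When $s>2d$ the last sum is finite, and it is $O_{d,s}(\sigma^{-d})$ for $\sigma\le1$. The rates now follow from Theorem 2.1 and Corollary 2.3. ∎

### Proof of Proposition 2.5

(a) Suppose the series converges. Then $p_k\to\bar\phi_Q$ in $L^1$, and the numbers $\|p_k-p_{k-1}\|_1=\alpha_k\|\phi_{\gamma_k}-p_{k-1}\|_1$ are summable. The last norm is eventually bounded away from zero, so $\sum\alpha_k<\infty$. The mixing measures therefore converge in total variation to a discrete measure whose mixture is $\bar\phi_Q$, a contradiction. The Gaussian location family is closed in $L^1$, and its mixtures determine their mixing measures.

(b) Take $\sigma=1$ and $s<s'<2d$. Give $i\in\mathbb Z^d$ mass proportional to $(1+|i|)^{-d-s'}$. A $k$-component mixture is at most $k^{-8}$ outside $k$ balls of radius $4\sqrt{\log k}$. These cover at most half of the centered ball of radius $\varrho:=4(2k)^{1/d}\sqrt{\log k}$, on which $\bar\phi_Q\gtrsim\varrho^{-d-s'}\gg k^{-8}$. Hence $d_H^2\gtrsim\varrho^{-s'}$, and $k^2\varrho^{-s'}\to\infty$.

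(c) Let $\mathcal X=\{-,+,*\}$ and $\epsilon:=1/(32k)$. The family consists of the point masses $\phi_\pm$ and $\phi_0:=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$. Let $Q$ be uniform on $\{-,+\}$. The singular values of $r$ are $1,1$, so $\Delta_k\le4/k^2$.

A mixture with $y:=p(*)$ and $z:=p(+)-p(-)$ has
$$L_Q=-\tfrac12\log G\ge y/2,\qquad G:=(1-y/2)^2-z^2/4 .$$
The first greedy choice is $\phi_0$. A step of weight $\alpha\ge1/k$ from $\phi_0$ toward $\phi_\pm$ changes $G$ by at most $\alpha\epsilon-\alpha^2/4<0$. With Barron's or equal weights, the rule therefore remains at $\phi_0$ through step $k$.

With optimal weights, $G$ never decreases, so $|z|\le2\sqrt\epsilon<1/2$. A nontrivial step toward $\phi_\pm$ ends where $y(1-y/2)=z(\pm1-z)/2$, which forces $|z|\le4\epsilon$. A step toward $\phi_0$ neither increases $|z|$ nor decreases $y$. Thus $|z|\le4\epsilon$ throughout, and every step toward $\phi_\pm$ has weight at most $16\epsilon$. At step $k$ we get $y\ge\epsilon(1-16\epsilon)^k\ge\epsilon/2$.

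(d) On $\{0,\dots,k\}$, with $k\ge2$, let $P(0)=1-1/k$ and $P(i)=k^{-2}$ for $i\ge1$. Let $\phi_0=\delta_0$ and $\phi_i=k^{-1}\delta_0+(1-k^{-1})\delta_i$. Take $Q(0)=1/2$ and $Q(i)=1/(2k)$, so that $c_Q^2(P)\le4$.

A $k$-component mixture with finite expected log must use $\phi_1,\dots,\phi_k$, and the best one weights them equally. Its ratio to $\bar\phi_Q$ is $2/(k+1)$ at $0$ and $2$ elsewhere. ∎

### Proof of Lemma 2.6

We first find a finitely supported probability measure $\mu$ on $\mathcal F$ such that
$$E_{g\sim\mu}\Big\{E_P[\log(f/g)]_{-3B}^{3B}+\operatorname{pen}(g)\Big\}\le\operatorname{pen}(f)+\varepsilon\qquad\text{for all }f\in\mathcal F. \tag{11}$$
The payoff $E_P[\log(f/g)]_{-3B}^{3B}+\operatorname{pen}(g)-\operatorname{pen}(f)$ is antisymmetric in $(f,g)$. For finite $\mathcal F$, von Neumann's minimax theorem therefore gives (11) with $\varepsilon=0$.

In general, associate with each finitely supported $\mu$ the function
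$$\Lambda_\mu(x,s):=E_{g\sim\mu}\big\{[s-\log g(x)]_{-3B}^{3B}+\operatorname{pen}(g)\big\},\qquad s\in\mathbb R .$$
These functions are uniformly bounded, and they are nondecreasing and 1-Lipschitz in $s$. Their closure $\mathcal C$ in $L^2(P\otimes N(0,1))$ is bounded and convex, hence weakly compact.

By the Lipschitz property, a norm-convergent sequence of such functions has a subsequence that converges locally uniformly in $s$, for almost every $x$. So every member of $\mathcal C$ has a version with the same properties. For the same reason, the convex sets
$$\{\Lambda\in\mathcal C:\ E_P\Lambda(X,\log f(X))\le\operatorname{pen}(f)\},\qquad f\in\mathcal F,$$
are norm-closed, and hence weakly closed. By the finite case they have the finite intersection property. Some $\Lambda$ therefore lies in all of them.

Choose $\mu_j$ with $\Lambda_{\mu_j}(x,\cdot)\to\Lambda(x,\cdot)$ locally uniformly for almost every $x$. For $s\le-N$, monotonicity gives
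$$\Lambda_{\mu_j}(x,s)-\Lambda(x,s)\le\Lambda_{\mu_j}(x,-N)-\Lambda(x,-\infty).$$
The right side tends to zero as first $j$ and then $N$ tend to infinity. By bounded convergence, $E_P\sup_{s\le M}(\Lambda_{\mu_j}-\Lambda)_+\to0$ for each $M$. The event $\log f>M$ has probability tending to zero as $M\to\infty$, uniformly in $f$. Taking $M$ and then $j$ large proves (11).

Next, for positive numbers $g_0,g_1,g_2$,
$$\sum_{\text{cyclic}}\Big[\log\frac{2g_0}{g_1+g_2}\Big]_{-2B}^{4B}\le0. \tag{12}$$
If none of the three logarithms is below $-2B$, this follows from the arithmetic–geometric mean inequality. If exactly one is, the other two sum to at most $\log4\le2B$. If at least two are, the sum is at most $-4B+4B$.

Draw $g,f_1,f_2$ independently from $\mu$, and put $q:=(f_1+f_2)/2$. By (12) and exchangeability, $E_P[\log(g/q)]_{-2B}^{4B}$ has nonpositive mean. Some realization of $(f_1,f_2)$ therefore satisfies
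$$E_{g\sim\mu}E_P[\log(g/q)]_{-2B}^{4B}+\frac{\operatorname{pen}(f_1)+\operatorname{pen}(f_2)}2\le E_{g\sim\mu}\operatorname{pen}(g). \tag{13}$$

Finally,
$$[y+z]_{-5B}^{B}\le[y]_{-3B}^{3B}+[z]_{-2B}^{4B}.$$
Indeed, the right side is at least $B$ if either upper truncation is active, and at least $\max(y+z,-5B)$ otherwise. Take $y=\log(f/g)$ and $z=\log(g/q)$, average, and add (11) to (13). ∎

### Proof of Lemma 2.7

Let $\delta:=8\Delta_n(Q)\in(0,8]$. Take a decomposition of cost at most $2\Delta_n(Q)$, and split $R$ according to whether $|R|\le n$. Subtracting $Q$-means and rescaling $u$ and $v$ gives
$$r-1=\langle u,v\rangle+R'+R'',$$
where $v$, $R'(x,\cdot)$ and $R''(x,\cdot)$ have $Q$-mean zero and
$$E_Q|v|\le1,\qquad E_P|u|^2\le n^2\delta,\qquad ER'^2\le n\delta,\qquad E|R''|\le\delta .$$
Rotate $u$ and $v$ together so that the coordinates of $u$ are orthogonal in $L^2(P)$. Then $\|\langle u,z\rangle\|_{L^2(P)}\le n\sqrt\delta\,|z|_\infty$ for every vector $z$.

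Say that a function $S$ has *size* $(A,B)$ if $S=S'+S''$ with $\|S'\|_{L^2(P)}\le A\sqrt\delta$ and $\|S''\|_{L^1(P)}\le B\delta$. Sizes add. Since $h$ is 2-Lipschitz and $h(y)\le y^2$, such an $S$ has $E_Ph(S)\le(A^2+2B)\delta$.

**Correcting components.** Consider the mean-zero functions
$$\gamma\mapsto E_P\,\chi\,(r(\cdot,\gamma)-1),\qquad\gamma\mapsto E_P(r(\cdot,\gamma)-1).$$
Normalize them in $L^1(Q)$ and call them $\ell_\chi$ and $\ell_1$. If one vanishes $Q$-almost surely, leave it as zero and omit its corrections below. Define
$$F(\gamma):=1+|v(\gamma)|+|\ell_1(\gamma)|+\frac{E_PR'(\cdot,\gamma)^2}{n\delta}+\frac{E_P|R''(\cdot,\gamma)|}\delta,$$
so that $E_QF\le5$. Discard the $Q$-null set on which $F$ is infinite or one of the almost sure statements above fails.

Let $\ell$ be either normalized function. Since $E_Q\ell_+=\frac12\ge E_QF/10$, some label $\gamma^*$ has $\ell(\gamma^*)\ge F(\gamma^*)/10$. A *correction of $\ell$ by $\beta$* appends $\gamma^*$ with weight $w:=\beta/\ell(\gamma^*)$. It raises the weighted sum of $\ell$ by $\beta$, and $wF(\gamma^*)\le10\beta$. Consequently $w\le10\beta$, the weighted sum of $\ell_1$ changes by at most $10\beta$, and $w(r(\cdot,\gamma^*)-1)$ has size $(20\beta n,10\beta)$.

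**Stages.** For $m=1,2,4,\dots,n$ in turn, put $\tau:=(m/n)^2$. Apply Lemma 2.8 to the vector $m\,(v,\ell_\chi,\ell_1)$ with $\rho=m$. The expected number of jumps is less than $6m$. By three applications of Markov's inequality, each failing with probability at most $1/4$, some realization has at most $24m$ jumps and satisfies
$$E_P\sup_t\Big(\int_0^tR'(X,\gamma_s)\,ds\Big)^2\le\frac{100n\delta}m,\qquad\int_0^1E_P|R''(X,\gamma_s)|\,ds\le4\delta .$$
Stage $m$ begins with a correction of $\ell_\chi$ by $2\tau/m$. It then lists the successive values of $\gamma_s$, each weighted by $\tau$ times its duration.

By Lemma 2.8(b), the initial correction keeps the running weighted sum of $\ell_\chi$ nonnegative. That is, $E_P\chi S_j\ge0$ throughout the stages.

The correction has size $(40\sqrt\tau,20\tau)$, and every partial sum of the remaining terms of the stage has size $(12\sqrt\tau,4\tau)$. Adding the earlier stages, every $S_j$ in stage $m$ has size $(104\sqrt\tau,32\tau)$. Thus $E_Ph(S_j)$ is at most an absolute multiple of $\tau\delta$. If $m>1$, the preceding stage ensures $\tau\le4t_j$. If $m=1$, then $\tau\delta\le8/n^2$. This gives the required error bound during the stages.

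**The last component.** After all stages, the weighted sum of $\ell_1$ is at least $-\sum_m22\tau/m\ge-44/n$. Finish with a correction of $\ell_1$ by $44/n$. It has weight at most $440$ and size $(880,440)$, and it makes $E_PS_N\ge0$.

There are $O(n)$ components in all, and their total weight lies between $1$ and an absolute constant. So the error bound also holds for $j=N$. Finally, multiply all weights by $8$, which multiplies $h(S_j)$ by at most $64$. ∎

### Proof of Lemma 2.8

On the cube $(-1,1)^d$, define $U$ by the probability density $e^{-U(z)}:=\prod_j\cos^2(\pi z_j/2)$. Put
$$\theta(z,\gamma):=\langle\nabla U(z),v(\gamma)\rangle,\qquad G(z):=E_Q\,\theta_+(z,\cdot)=E_Q\,\theta_-(z,\cdot).$$
The two expectations agree because $E_Qv=0$. Under $e^{-U}$, the coordinates $\pi\tan(\pi z_j/2)$ of $\nabla U$ are independent with mean $0$ and variance $\pi^2$. Therefore
$$\int Ge^{-U}=\tfrac12E_Q\int|\theta|e^{-U}\le\tfrac\pi2E_Q|v|. \tag{14}$$

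Start from independent $Z_0\sim e^{-U}$ and $\gamma_0\sim Q$, and let $Z$ move with velocity $v(\gamma_s)$. The label is redrawn at two kinds of events:

- A *refreshment* occurs at rate $\rho$, and the new label is drawn from $Q$.
- A *turn* occurs at rate $\theta_+(Z_s,\gamma_s)$, and the new label is drawn from $\theta_-(Z_s,\cdot)\,dQ/G(Z_s)$.

All these laws are absolutely continuous with respect to $Q$. Outside a null set, $v(\gamma)$ lies in the span of the support of its law, so $G>0$ whenever a turn can occur. Along a straight segment, the integrated turn rate is at least the increase in $U$. Almost surely, then, no segment reaches the boundary.

Fix a horizon $t$. Describe a path with finitely many events by $Z_0$, its event times, their kinds and its labels. With respect to Lebesgue measure, counting measure and copies of $Q$, its density is
$$\exp\Big\{-U(Z_0)-\rho t-\int_0^t\theta_+(Z_s,\gamma_s)\,ds\Big\}\ \rho^{\#\text{refreshments}}\prod_{\text{turns }s}\frac{\theta_+(Z_s,\gamma_{s-})\,\theta_-(Z_s,\gamma_s)}{G(Z_s)} .$$
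Now $U(Z_0)+\int_0^t\theta_+=U(Z_t)+\int_0^t\theta_-$. So this is also the density of the time-reversed path under the process built from $-v$. Reversal reflects the event times and translates $Z_0$ to $Z_t$, and hence preserves the reference measure.

It follows that, on the event that there is no explosion by time $t$, the law of $(Z_t,\gamma_t)$ is dominated by $e^{-U}dz\,dQ$. Integrating the event rate over $t\le1$ and using (14) proves (c). In particular, explosion has probability zero, and the domination is an equality. This proves (a), and it shows that the reversed process has exactly the law of the process built from $-v$. Part (b) holds because $\int_0^tv(\gamma_s)\,ds=Z_t-Z_0$.

For (d), let $M_t$ be the sum of $b(\gamma_s)$ over refreshment times $s\le t$. This is a martingale with $EM_1^2=\rho E_Qb^2$. For the process $\tilde\gamma$ reversed on $[0,1]$, put
$$\tilde M_t:=\sum_{\text{refreshments }s\le t}b(\tilde\gamma_{s-})-\rho\int_0^tb(\tilde\gamma_s)\,ds .$$
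This is a compensated Poisson integral, so it is a martingale, and $E\tilde M_1^2=\rho E_Qb^2$ by (a). The label just after a refreshment is the label just before it in reversed time. Hence
$$\rho\int_0^tb(\gamma_s)\,ds=M_t-\tilde M_1+\tilde M_{(1-t)-}.$$
By Doob's inequality, the supremum over $t$ of the absolute value of the right side has $L^2$ norm at most $(2+1+2)(\rho E_Qb^2)^{1/2}$. This proves (d). ∎

## References

[S] The source note on greedy mixture approximation in K-divergence and Hellinger distance, Theorem 2.1 and Corollaries 2.2, 2.4 and 2.7.

F. Bach, S. Lacoste-Julien and G. Obozinski (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.

Y. Baraud, L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

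A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey (2025). Low-rank thinning. arXiv:2502.12063.

M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang (2025). Six candidates are often enough to win a voter majority. *STOC*.

M. C. Chong, H. D. Nguyen and T. Nguyen (2024). Risk bounds for mixture density estimation on compact domains via the h-lifted Kullback–Leibler divergence. arXiv:2404.12586.

P. Fearnhead, J. Bierkens, M. Pollock and G. O. Roberts (2018). Piecewise deterministic Markov processes for continuous-time Monte Carlo. arXiv:1611.07873.

P. C. Fishburn (1984). Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51.

S. Hayakawa (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

P. J. Huber (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

Z. Jiang, K. Munagala and K. Wang (2020). Approximately stable committee selection. *STOC*.

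L. K. Jones (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20.

J. Q. Li (1999). *Estimation of Mixture Models*. PhD thesis, Yale University.

J. Q. Li and A. R. Barron (2000). Mixture density estimation. *NIPS* 12.

T. J. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Y. Ma, Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Y. Makovoz (1996). Random approximants and neural networks. *J. Approx. Theory* 85.

M. Michel, A. Durmus and S. Sénécal (2020). Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. arXiv:1702.08397.

J. W. Siegel and J. Xu (2022). Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000.

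G. Smirnov and R. Vershynin (2026). Discrepancy and Fisher information. arXiv:2605.13107.
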